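# Online Learning to Rank with Features and Impatient Users

Claude

*Autonomous unpublished manuscript*

## Abstract

In the factored click model of Li, Lattimore and Szepesvári, $d$-dimensional features reduce the regret of ranking $K$ out of $L$ items to $O(K\sqrt{dT\log(LT)})$. The model assumes that the best list is the least examined. We determine what happens when this assumption is removed, or reversed so that poor items drive users away. For fixed $d$ and features with logarithmically many bits, the minimax regret is, up to logarithmic factors,

$$\min\left\{KT,\ Q^{1/(d+1)}T^{d/(d+1)},\ \sqrt{QT}\right\},\qquad Q=MK^{d+1}.$$

Here $M$ is the number of sets of $2K$ items needed to cover all the top-$K$ lists that the features can produce. In terms of $L$, the worst-case regret at long horizons is $\Theta\big(\sqrt{L^{\lfloor d/2\rfloor}K^{\lceil d/2\rceil+1}T}\big)$. The matching algorithm rests on a new approximation lemma for halfspaces.

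## 1 Introduction

A learner repeatedly shows $K$ of $L$ items to a user and tries to collect clicks. In the model of Li et al. (2019), the click probability is the product of an examination probability and an attractiveness that is linear in the item's features. Their regret bound is logarithmic in $L$ and holds under three assumptions on examination, which they describe as relatively mild.

The third assumption says that no list is examined less than the best one. This describes users who leave because they are satisfied. It excludes users who leave because they are disappointed, although sorting by attractiveness is optimal for them too. Extending the theory to these users raises two difficulties.

(a) Learning attractiveness to accuracy $1/\sqrt T$ is no longer enough. Exchanging two almost equally attractive items can reduce examination at every later position.

(b) The examination function has exponentially many values, and the features do not model it. They only restrict which lists can be the best.

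**Contribution.** We show that the guarantee of Li et al. cannot be extended to this setting, and we find the rate that replaces it.

- We prove matching upper and lower bounds in terms of $K$, $T$ and a covering number $M$ of the item set, for every fixed dimension and every horizon (Theorems 1 and 2). Even with $L=O(K)$ items, the regret is of order $KT^{d/(d+1)}$ until $T\approx K^{d+1}$.
- In terms of $L$, the worst-case regret is linear for the first $(L/K)^{\lfloor d/2\rfloor}$ rounds. At long horizons we determine it up to a constant depending on $d$ (Theorem 3).
- On every item set with a constant feature, a packing number of its top-$K$ lists governs how long learning takes (Theorem 4).

The lower bounds hold for users for whom the sorted list maximises clicks. The upper bounds need no substitute for the third assumption. Table 1 compares the results.

| | Features | Examination | Regret |
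|---|---|---|---|
| Lattimore et al. (2018) | none | best list least examined | $O(\sqrt{K^3LT\log T})$ |
| Li et al. (2019) | linear | best list least examined | $O(K\sqrt{dT\log(LT)})$ |
| Cao et al. (2020) | none | parametric impatience | $O(\sqrt{K^3LT\log T})$ |
| Theorems 1, 2 | linear | third assumption dropped or reversed | $\tilde\Theta(\min\{KT,Q^{\frac1{d+1}}T^{\frac d{d+1}},\sqrt{QT}\})$ |
| Theorems 1, 3 (large $T$) | linear | third assumption dropped or reversed | $\Theta(\sqrt{L^{\lfloor d/2\rfloor}K^{\lceil d/2\rceil+1}T})$ |

*Table 1. Constants in the last two rows depend on $d$.*

**Related work.** Minimal examination was assumed by Zoghi et al. (2017), and Lattimore et al. (2018) use a version of it. Gauthier et al. (2022) work with an identifiability condition instead. Their bound depends on attractiveness gaps, which are tiny in our instances. Cao et al. (2020) study impatient users without features, with examination a smooth parametric function of attractiveness. We know of no earlier minimax result for the general factored model without the third assumption.

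Our algorithm applies the mirror descent method of Audibert et al. (2014) to a specially built action set. The lower bounds use the change of measure of Auer et al. (2002), correlated noise as in semi-bandit lower bounds (Degenne and Perchet, 2016), and cyclic polytopes (Gale, 1963). The exponent $d/(d+1)$ is that of Lipschitz bandits in dimension $d-1$ (Kleinberg et al., 2008), although no smoothness is assumed here.

The exponent $\lfloor d/2\rfloor$ comes from the theory of shallow levels in arrangements (Clarkson and Shor, 1989; Matoušek, 1992). Small families that approximate halfspaces from one side are known as Mnets or containers (Mustafa and Ray, 2017; Braverman et al., 2021; Dutta et al., 2022). They treat one halfspace at a time, whereas we need approximations that are consistent along an entire ordering. Our proof borrows the idea of inferring signs from a sample of bounded-precision points (Kane et al., 2017) and uses barycentric spanners (Awerbuch and Kleinberg, 2008).

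## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$. The dimension $d\ge2$ is fixed. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $d$, and "large" means larger than such a constant.

**Problem setup.** The learner knows $K$, $T$ and a set $\mathcal L\subset\mathbb R^d$ of $L\ge K$ items. A ranking $A$ is a list of $K$ distinct items, and $A[k]$ is the set of its first $k$ items. In round $t$ the learner shows $A_t$ and observes clicks $C_t\in\{0,1\}^K$, whose law given the past depends only on $A_t$. Clicks at different positions may be dependent. Their means are

$$v(A,k)=\chi(A,k)\,\alpha(A(k)),\qquad \alpha(a)=\langle a,\theta_*\rangle,$$

where $\chi$ and $\alpha$ are unknown and take values in $[0,1]$. Let $A^*$ list the $K$ most attractive items in decreasing order. We assume that $A^*$ is unique. The assumptions of Li et al. are as follows.

**Assumption 1.** $\chi(A,k)$ depends only on the set $A[k-1]$. We write it as $\chi(A[k-1])$.

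**Assumption 2.** $\chi(A,k)$ is nonincreasing in $k$. Given Assumption 1, this says that $\chi(S)\ge\chi(S')$ whenever $S\subseteq S'$.

**Assumption 3.** $\chi(A,k)\ge\chi(A^*,k)$ for all $A$ and $k$.

We keep the first two and never use the third. Impatient users satisfy its reverse.

**Assumption 3′.** $\chi(A,k)\le\chi(A^*,k)$ for all $A$ and $k$.

For example, $\chi(S)=\prod_{a\in S}\big(q+(g-q)\alpha(a)\big)$ with $0\le q\le g\le1$ satisfies Assumptions 1, 2 and 3′. This is the model of Cao et al. (2020) without its content discount.

**The learning objective.** With $v_k^*=v(A^*,k)$, the regret is

$$R_T=\mathbb E\sum_{t=1}^T\sum_{k=1}^K\big(v_k^*-v(A_t,k)\big).$$

Let $\mathcal R(\mathcal L)$ be the minimax regret under Assumptions 1 and 2. Let $\mathcal R'(\mathcal L)\le\mathcal R(\mathcal L)$ be the minimax regret when Assumption 3′ is added. Summation by parts gives $\sum_k\chi(A^*,k)\big(\alpha(A^*(k))-\alpha(A(k))\big)\ge0$, so

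$$\sum_k\big(v_k^*-v(A,k)\big)\ \ge\ \sum_k\big(\chi(A^*,k)-\chi(A,k)\big)\,\alpha(A(k)).\tag{1}$$

In particular, $A^*$ maximises clicks under Assumption 3′.

**Shortlists.** A ranking is *linear* if it is the unique top-$K$ list of $\langle\cdot,\theta\rangle$ for some $\theta$. By perturbing $\theta$, we may assume that $\theta_d\ne0$ and that no two items tie. A *shortlist* is a set of between $K$ and $2K$ items. The *shortlist number* of $\mathcal L$ is the least number of shortlists such that every linear ranking lies within one of them.

**Lemma 1.** *The shortlist number is $\lesssim(L/K)^{\lfloor d/2\rfloor}$.*

A set *has $B$ bits*, for $B\ge1$, if some positive multiple of it consists of integer vectors with entries in $[-2^B,2^B]$. Proofs of lemmas that are not given in the text are in the appendices.

## 3 Algorithm

The algorithm, LagRank, does not estimate $\theta_*$. It divides the first $mj$ positions into $m$ consecutive blocks of length $j$ and chooses from a finite family of *plans*. A plan consists of a ranking and one *label* for each block. Different blocks never use the same label. Plans that share a label pool their data for that block.

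**Algorithm 1 (LagRank).** Let $E$ be the set of labels in use, and let $\mathcal X\subset[0,1]^E$ be the convex hull of the plans' label indicator vectors. Put $\Psi(x)=-2\sum_e\sqrt{x_e}$, $\eta=\sqrt{2/T}$ and $x_1=\arg\min_{\mathcal X}\Psi$. In round $t$:

1. Draw a plan so that each label $e$ appears with probability $x_{te}$, and show its ranking.
2. Let $Y_{ti}$ be the fraction of positions clicked in block $i$. Set $\hat\ell_{te}=(1-Y_{ti})/x_{te}$ if $e$ is the $i$th label of the plan, and $\hat\ell_{te}=0$ for all other labels.
3. Set $x_{t+1}=\arg\min_{x\in\mathcal X}\ \eta\langle x,\hat\ell_t\rangle+D_\Psi(x,x_t)$, where $D_\Psi$ is the Bregman divergence.

We use one of two families of plans.

**Exact plans.** Take $j=1$ and $m=K$. Each linear ranking $A$ is a plan, with $k$th label $(A[k-1],A(k))$.

**Lagged plans.** At shorter horizons there are too many exact labels. Assumption 2 allows us to replace a prefix of $A^*$ by a slightly smaller subset, and few such subsets suffice. The difficulty is that the approximations at different depths may omit different items, so that no single list fits inside all of them. The next lemma avoids this at a cost polynomial in $B$.

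**Lemma 2 (consistent approximation).** *Let $X\subset\mathbb R^d$ have $n$ points and $B$ bits, and let $j\in[n]$. There is a family $\Phi$ of $\lesssim B^{3d}(n/j)^d$ subsets of $X$ with the following property. If a linear function strictly orders $X$, and $S_k$ is the set of its $k$ highest points, then there are $\phi_1,\dots,\phi_n\in\Phi$ such that, for every $k$,*

$$\phi_k\subseteq S_k\qquad\text{and}\qquad|\phi_k\cap\phi_{k+1}\cap\dots\cap\phi_n|\ge k-j.$$

Fix a collection of shortlists and a block length $j\le(K-1)/2$, and put $m=\lfloor(K-1)/j\rfloor-1$. There is one plan for each shortlist $X$ and each strict ordering of $X$ by a linear function.

To build it, apply Lemma 2 and let $\psi_k=\phi_k\cap\dots\cap\phi_n$. These sets increase with $k$. List $X$ so that every $\psi_k$ is an initial segment, and let $A$ consist of the first $K$ items. The $i$th label is $(i,\phi_{(i+1)j})$. Since $|\psi_{(i+1)j}|\ge ij$,

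$$A[ij]\subseteq\phi_{(i+1)j}\subseteq S_{(i+1)j}.\tag{2}$$

## 4 Regret Analysis

**Theorem 1.** *Suppose that $\mathcal L$ has $B$ bits and shortlist number at most $M$, and let $Q=MK^{d+1}$. Under Assumptions 1 and 2, LagRank with a suitable family of plans has*

$$R_T\lesssim\min\left\{KT,\ B^3Q^{1/(d+1)}T^{d/(d+1)},\ \sqrt{QT}\right\}.$$

*The bound $\sqrt{QT}$ holds without any condition on bits.*

Plans that share a label may have different click rates. The first lemma says that a one-sided guarantee is enough.

**Lemma 3.** *Suppose there are a plan $P^*$ and numbers $\mu_1,\dots,\mu_m$ with the following property: any plan with the same $i$th label as $P^*$ has click probability at least $\mu_i$ at every position of block $i$. Then LagRank collects at least $jT\sum_i\mu_i-j\sqrt{8m|E|T}$ clicks in expectation.*

**Lemma 4.** *Suppose that $\mathcal L$ has $B$ bits and there are $M$ shortlists such that every linear ranking has at most $s$ items outside one of them. Then for every integer $j\ge1$ the learner can guarantee*

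$$R_T\lesssim(j+s)T+\sqrt{B^{3d}MK^{d+1}T/j^{d-1}}.$$

*Proof.* If $j>(K-1)/2$, this follows from $R_T\le KT$. Otherwise use lagged plans. By (2), the set in an $i$th label has between $ij$ and $(i+1)j$ elements, so each set occurs with at most two indices. Hence $|E|\lesssim MB^{3d}(K/j)^d$.

Take a tie-free direction that induces $A^*$ and a shortlist $X$ that misses at most $s$ items of $A^*$. Let $P^*$ be the corresponding plan. If $k+s\le K$, then $A^*[k+s]\cap X$ is an initial segment of $X$ with at least $k$ items, so $S_k\subseteq A^*[k+s]$.

Put $k_i=(i+1)j+s+1$ and $\mu_i=v^*_{k_i}$, with $v_k^*=0$ for $k>K$. Suppose that $k_i\le K$ and that a plan with ranking $A$ shares the $i$th label of $P^*$. Then (2) gives $A[ij]\subseteq A^*[k_i-1]$. For every $k\le ij$ it follows that

$$\chi(A[k-1])\ge\chi(A^*[k_i-1])\qquad\text{and}\qquad\alpha(A(k))\ge\alpha(A^*(k_i)).$$

Thus $v(A,k)\ge\mu_i$, and Lemma 3 applies. Since $v_k^*$ is nonincreasing and $(m+2)j\ge K$,

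$$j\sum_i\mu_i\ \ge\sum_{k>2j+s}v_k^*\ \ge\ \sum_kv_k^*-(2j+s).$$

Therefore $R_T\le(2j+s)T+j\sqrt{8m|E|T}$, and $m\le K/j$ gives the claim. ∎

*Proof of Theorem 1.* The bound $KT$ is trivial.

For the last bound use exact plans. Fix a shortlist $X$ and an item $a\in X$. In a linear ranking within $X$, the items preceding $a$ are $\{b\in X:\langle b-a,\theta\rangle>0\}$. This set is determined by a cell of an arrangement of fewer than $2K$ hyperplanes through the origin, so it takes $\lesssim K^{d-1}$ values. Hence $|E|\lesssim MK^d$. An exact label determines its click probability, so Lemma 3 with $P^*=A^*$ and $\mu_k=v_k^*$ gives $R_T\lesssim\sqrt{QT}$.

For $T>Q$ this implies the middle bound. For $T\le Q$ apply Lemma 4 with $s=0$ and $j=\lceil B^3(Q/T)^{1/(d+1)}\rceil$. Then $j^{d+1}\ge B^{3d}Q/T$, so $R_T\lesssim jT$, which is the middle bound. ∎

## 5 Lower Bounds

Theorem 1 is tight at every horizon, even for impatient users.

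**Theorem 2.** *Let $K$ and $M$ be large and let $Q=MK^{d+1}$. For every $T$ there is a set $\mathcal L$ with at most $MK$ items, shortlist number at most $M$ and $\lesssim\log(MKT)$ bits such that*

$$\mathcal R'(\mathcal L)\gtrsim\min\left\{KT,\ Q^{1/(d+1)}T^{d/(d+1)},\ \sqrt{QT}\right\}.$$

By Lemma 1, Theorem 1 always holds with $Q$ replaced by

$$Q_L=L^{\lfloor d/2\rfloor}K^{\lceil d/2\rceil+1}.$$

For $d\le3$, Theorem 2 with $M=\lfloor L/K\rfloor$ matches this at every horizon. The next theorem matches it at short and long horizons in every dimension.

**Theorem 3.** *Let $K$ and $L/K$ be large. For every $T$ there is a set $\mathcal L$ with at most $L$ items and $\lesssim\log(LT)$ bits such that*

- $\mathcal R'(\mathcal L)\gtrsim KT$ *if* $T\le(L/K)^{\lfloor d/2\rfloor}$;
- $\mathcal R'(\mathcal L)\gtrsim\sqrt{Q_LT}$ *if* $T\ge K^2Q_L$.

The obstruction is not confined to special item sets. Say that $\mathcal L$ has a *constant feature* if $\langle a,w\rangle=1$ for some $w$ and all items $a$, as in the experiments of Li et al. Let $N_s$ be the largest size of a family of linear rankings with $|A[K]\setminus A'[K]|\ge s$ for all distinct members $A,A'$.

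**Theorem 4.** *Let $\mathcal L$ have a constant feature and $B$ bits. If $s\ge1$ is an integer and $N_{3s}\ge16$, then*

$$\min\left\{1,\sqrt{\frac{N_{3s}}T}\right\}\ \lesssim\ \frac{\mathcal R'(\mathcal L)}{sT}\ \le\ \frac{\mathcal R(\mathcal L)}{sT}\ \lesssim\ 1+\sqrt{\frac{B^{3d}(K/s)^{d+1}N_s}T}.$$

All three lower bounds come from one lemma. It hides a small increase in examination behind the prefixes of one of $N$ well-separated rankings.

**Lemma 5.** *Let $N\ge16$. Suppose that $N$ parameters give attractiveness functions $\alpha_i$ within $1/(4KT)$ of $1/2$ on $\mathcal L$, with unique sorted lists $A^1,\dots,A^N$. Let $r,j\ge1$ be integers with $k_0=K-1-rj\ge0$, and let*

$$0<\Delta\le\min\left\{\frac1{4r},\ \frac18\sqrt{\frac NT}\right\}.$$

*Assume one of the following.*

*(a) $|A^i[k_0]\setminus A^{i'}[K]|\ge j$ for all $i\ne i'$.*

*(b) $j=1$, $\Delta\le1/r^2$, and $A^i[k]\not\subseteq A^{i'}[k+1]$ for all $i\ne i'$ and $k_0<k<K$.*

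*Then $\mathcal R'(\mathcal L)\ge rj\Delta T/64$.*

For Theorems 2 and 3 we construct a point set $X$ and directions $\theta_i=(u_i,1)$, and then take $\mathcal L=e_d/2+\lambda X$. This preserves linear rankings and gives $\alpha_i=1/2+\lambda\langle x,\theta_i\rangle$, which is close enough to $1/2$ for small $\lambda>0$. In both constructions the entries of $X$, their common denominator and the entries of $u_i$ are polynomially bounded in $|X|$. So $1/\lambda$ can be an integer polynomial in $|X|$ and $T$, which gives the stated numbers of bits.

*Proof of Theorem 2.* Identify a point $x$ with the affine function $u\mapsto\langle x,(u,1)\rangle$ on $\mathbb R^{d-1}$. Let $h=\lfloor(K-1)/(2d-2)\rfloor$, so that $h\gtrsim K$.

*The gadget.* Take the functions $\pm(u_l-z+\frac12)$ for $l\in[d-1]$ and $z\in[h]$, together with $K$ copies of the zero function, called fillers. There are fewer than $2K$ functions. Add to them distinct multiples of $1/(8K)$ from $(0,1/4]$.

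At any $w\in\{0,\dots,h\}^{d-1}$ the values are distinct. Exactly $(d-1)h$ functions lie above the fillers, one from each $\pm$ pair, and the other non-fillers lie below them. The top $K$ therefore consist of the former followed by fillers. If $w$ and $w'$ differ by at least $j$ in some coordinate, then at least $j$ functions are above the fillers at $w$ and below them at $w'$.

*Copies.* Let $n\ge16$ be chosen below. For $c\in[n]$ and each gadget function $f$, put into $X$ the function

$$f_c(u)=f(u-4Kc\,e_1)+8cu_1-16Kc^2.$$

Consider $u=4Kc\,e_1+w$ with $w$ as above, and let $c'\ne c$. The added term $8cu_1-16Kc^2$ exceeds the one for $c'$ by

$$16K(c-c')^2+8w_1(c-c')\ge12K|c-c'|.$$

Also $f(u-4Kc'e_1)\le4K|c-c'|+h$. Hence every item of copy $c'$ is below the fillers of copy $c$. The top $K$ at $u$ are those of the gadget at $w$, taken from copy $c$.

*Regret.* Let $r=\min\{h,\lceil(T/n)^{1/(d+1)}\rceil\}$ and $j=\lfloor h/r\rfloor$. Then $h/2\le rj\le h$ and $k_0\ge(d-1)h\ge j$. Use all pairs $(c,w)$ in which the coordinates of $w$ are multiples of $j$. There are $N\ge nr^{d-1}$ of them, and they satisfy condition (a). Lemma 5 gives

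$$\mathcal R'(\mathcal L)\gtrsim KT\min\left\{1/r,\ \sqrt{nr^{d-1}/T}\right\}.$$

If $r^{d+1}\ge T/n$, the minimum is $1/r\gtrsim\min\{1,(n/T)^{1/(d+1)}\}$. Otherwise $r=h$ and the minimum is $\gtrsim\sqrt{nK^{d-1}/T}$. This is the claimed bound with $n$ in place of $M$.

*Shortlist number.* Write a gadget function as $\langle g,u\rangle+y$, where $g\in\{0,\pm e_1,\dots,\pm e_{d-1}\}$ and $|y|\le h$. In direction $(u,\sigma)$ with $\sigma=\pm1$, its $c$th copy has score

$$\sigma y-16K\sigma(c-c_g)^2+(\text{a term depending only on }g,u,\sigma),\qquad c_g=\frac{\sigma u_1}{4K}-\frac{g_1}8.$$

Each copy has at least $h$ items of each slope $g$. For two copies on the same side of $c_g$, the values of $(c-c_g)^2$ differ by at least one. Among items of slope $g$, all those in one copy therefore beat all those in the other. The nearer copy wins if $\sigma=1$, and the farther copy wins if $\sigma=-1$.

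We have $K/h\lesssim1$, and all the $c_g$ lie within $1/4$ of one another. So the top $K$ lie in $\lesssim1$ consecutive copies, or in the first and last $\lesssim1$ copies. Thus $n+1$ sets of size $\lesssim K$ cover all linear rankings. Applying Lemma 1 to each set shows that the shortlist number is $\lesssim n$. Since $|X|\le2nK$, taking $n$ to be a small enough constant fraction of $M$ completes the proof. ∎

*Proof of Theorem 3.* Let $n=\lfloor L/K\rfloor$ and $\delta=1/(3dKn^d)$. The set $X$ consists of $n$ groups of $K$ points,

$$x_{c,z}=(c,c^2,\dots,c^{d-1},-c^d-\delta z),\qquad c\in[n],\ z\in[K].$$

For every monic polynomial $p$ of degree $d$, some direction $(u,1)$ gives $x_{c,z}$ the score $-p(c)-\delta z$, up to a common additive constant.

Let $F=\{f_1<\dots<f_d\}\subset[n]$ be a union of $\lfloor d/2\rfloor$ of the pairs $\{2,3\},\{4,5\},\dots$, together with $\{1\}$ if $d$ is odd. There are $\gtrsim n^{\lfloor d/2\rfloor}$ such sets. The polynomial $p_F(c)=\prod_l(c-f_l)$ vanishes on $F$ and is at least one on $[n]\setminus F$.

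Given positive integers $o_1,\dots,o_d$ with sum $o_+\le K$, let $q$ be the polynomial of degree less than $d$ with $q(f_l)=o_l-l/(d+1)$. Lagrange's formula gives $|q|\le dKn^{d-1}$ on $[n]$. Take $p=p_F-\delta q$. Points in groups outside $F$ score at most $-2/3$, while $x_{f_l,z}$ scores

$$\delta\big(o_l-z-l/(d+1)\big)\ge-1/3.$$

The ranking therefore starts with the first $o_l$ points of each group $f_l$, and then takes one point from each of these $d$ groups in turn. For $o_+\le k\le K$, its first $k$ items include exactly $o_l+\rho_l(k-o_+)$ from group $f_l$, where the function $\rho_l$ does not depend on $o$.

*Short horizons.* Take $r=1$, $j=\lfloor(K-1)/(d+1)\rfloor$ and $o=(j,\dots,j)$, so that $o_+\le k_0$. Different sets $F$ satisfy condition (a), and $N\gtrsim T$. Lemma 5 with $\Delta\gtrsim1$ gives regret $\gtrsim KT$.

*Long horizons.* Take $j=1$ and $r=\lfloor(K-1)/2\rfloor$. Use all sets $F$ and all vectors $o$ of positive even integers with $o_+=2\lfloor r/2\rfloor\le k_0$. Then

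$$N\gtrsim n^{\lfloor d/2\rfloor}K^{d-1}\gtrsim Q_L/K^2.$$

Consider the rankings $A,A'$ of distinct pairs $(F,o),(F',o')$, and let $k_0<k<K$. If $F\ne F'$, then $A[k]$ uses a group that is absent from $A'$. If $F=F'$, then $o_l\ge o'_l+2$ for some $l$, so $A[k]$ has more points of group $f_l$ than $A'[k+1]$ has. In both cases $A[k]\not\subseteq A'[k+1]$.

Let $\Delta$ be a small constant times $\sqrt{Q_L/(K^2T)}$. When $T\ge K^2Q_L$ we have $\Delta\le1/(4r^2)$, so case (b) of Lemma 5 gives regret $\gtrsim\sqrt{Q_LT}$. ∎

*Proof of Theorem 4.* For the lower bound take $N_{3s}$ separated rankings. Realise each by a parameter $w/2+\lambda\theta$, where $\theta$ induces the ranking and $\lambda>0$ is small. With $r=1$ and $j=s$,

$$|A^i[k_0]\setminus A^{i'}[K]|\ge3s-(s+1)\ge s,$$

so case (a) of Lemma 5 applies with $\Delta=\frac18\min\{1,\sqrt{N_{3s}/T}\}$.

For the upper bound, use the item sets of a maximal $s$-separated family as shortlists. By maximality, every linear ranking has fewer than $s$ items outside one of them. Apply Lemma 4 with $j=s$. ∎

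## 6 Discussion

**Assumptions.** Li et al. remark that their assumptions do not make $A^*$ optimal. Our results show that optimality of $A^*$ cannot take the place of Assumption 3. Monotonicity in quality does not help either. In the instances behind Theorems 2 and 4, examination depends only on the position and on the least attractive item seen so far, and it is nondecreasing in that item's attractiveness. The hard instances do rely on examination reacting discontinuously to very small differences in attractiveness. They say nothing against smooth parametric models of impatience.

**Independent clicks.** The lower bounds use dependence between positions, which the model permits. In Appendix C one can instead draw fresh coins for every position. The clicks are then conditionally independent, and the divergence grows by a factor of at most $K$. Dividing $\Delta$ by $\sqrt K$ shows that all our lower bounds persist with a loss of at most $\sqrt K$.

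**Open questions.** The rate in terms of the shortlist number is settled up to the factor $B^3$ and constants depending on $d$. In terms of $L$, our bounds do not match for $d\ge4$ and $L\gg K$ at horizons between the two ranges of Theorem 3. We do not know whether Lemma 2 holds with polylogarithmic loss for arbitrary real features. The exact dependence on $K$ for independent clicks is also open.

## A Proof of Lemma 2

Assume $n\ge2$, and scale $X$ so that its entries are integers in $[-2^B,2^B]$. Then $\log n\lesssim B$. We use two standard facts.

- *Spanners.* Every finite set of vectors has a linearly independent subset that represents all the vectors with coefficients in $[-1,1]$. A basis of maximal volume will do.
- *Nets* (Haussler and Welzl, 1987). For $\epsilon\in(0,1)$ there is a set $R\subseteq X$ with $|R|\lesssim\epsilon^{-1}\log(2/\epsilon)$ that meets every intersection of two halfspaces, open or closed, containing more than $\epsilon n$ points of $X$.

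**Thresholds.** For each linear ordering $a_1,\dots,a_n$, the system $\langle a_k-a_{k+1},\theta\rangle\ge1$, $k<n$, is feasible. Cramer's rule, applied to a minimal face, gives a solution with entries at most $d!\,2^{(B+1)(d-1)}$ in absolute value. Rescale it so that $\|\theta\|_\infty=1$. All consecutive gaps are then at least $2\gamma$, where $\gamma=2^{-C_0B}$ and $C_0$ is a large constant depending on $d$.

For $p\in\mathbb R^{d+1}$ write $a(p)=\langle(a,1),p\rangle$. Define the *thresholds* of the ordering by $p_k=(\theta,\gamma-\langle a_k,\theta\rangle)$. Then

$$S_k=\{a\in X:a(p_k)>0\},\qquad\gamma\le|a(p_k)|\le1/\gamma\quad\text{for all }a\in X.$$

Let $G=\lceil2C_0B\rceil+1$, and take a net $R$ with $\epsilon=j/(2(d+1)Gn)$. Then $|R|\lesssim B^2n/j$. Put $\kappa=1/(4d(d+1))$.

**Codes.** Let $p$ be a threshold of any ordering. Choose $l\le d$ such that the $l$th coordinate of $p$ is $\pm1$, and let $V=\{w\in\mathbb R^{d+1}:w_l=0\}$. Restrict the linear functionals $x(\cdot)/|x(p)|$, for $x\in R$, to $V$. They have a spanner given by at most $d$ points $x_i\in R$. The *code* of $p$ records:

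- the index $l$ and the $l$th coordinate of $p$;
- the points $x_i$;
- the sign of each $x_i(p)$ and the integer $\lfloor\log_{1+\kappa}|x_i(p)|\rfloor$.

The number of codes is $\lesssim(|R|B)^d\lesssim B^{3d}(n/j)^d$.

If $p'$ has the same code as $p$, then $p'-p\in V$ and $|x_i(p')-x_i(p)|\le\kappa|x_i(p)|$ for each $i$. The spanner property gives

$$|x(p')-x(p)|\le d\kappa\,|x(p)|\qquad\text{for all }x\in R.\tag{3}$$

For each code, put into $\Phi$ the set of points $a\in X$ such that $a(p')>0$ for every threshold $p'$ with that code. For a given ordering, let $\phi_k$ be the set belonging to the code of $p_k$. Clearly $\phi_k\subseteq S_k$.

**Consistency.** Fix the ordering and $k$. Divide the indices $k'\ge k$ into at most $G$ groups according to the value of $\lfloor\log_2(a_k(p_{k'})/\gamma)\rfloor$. It suffices to show, for each group, that all but $j/G$ points of $S_k$ belong to every $\phi_{k'}$ in that group.

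Fix a group, and let $\bar p$ be the threshold of its smallest index. For $a\in S_k$ we have $a(p_{k'})=\langle a-a_k,\theta\rangle+a_k(p_{k'})$, and the first term is nonnegative. So for every $k'$ in the group,

$$0<a(\bar p)\le a(p_{k'})\le2a(\bar p)\qquad\text{for all }a\in S_k.\tag{4}$$

Take a spanner of the vectors $(x,1)/x(\bar p)$ for $x\in R\cap S_k$. It is given by points $y_1,\dots,y_e$ with $0\le e\le d+1$. Call $a\in S_k$ *good* if

$$(a,1)=a(\bar p)\sum_{i\le e}\lambda_i\,\frac{(y_i,1)}{y_i(\bar p)}\qquad\text{for some }\lambda_i\in[-1,1].\tag{5}$$

All points of $R\cap S_k$ are good.

Extend the spanner to a basis of $\mathbb R^{d+1}$, and let $\zeta_i(a)$ be the coordinates of $(a,1)$ in this basis. Condition (5) says that $\pm\zeta_i(a)\le a(\bar p)$ for $i\le e$ and $\pm\zeta_i(a)\le0$ for $i>e$. These are $2(d+1)$ affine inequalities in $a$. The points of $S_k$ that violate any given one are cut out by two halfspaces and include no point of $R$, so there are at most $\epsilon n$ of them. Hence at most $2(d+1)\epsilon n=j/G$ points of $S_k$ fail to be good.

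Finally, let $a$ be good, let $p=p_{k'}$ with $k'$ in the group, and let $p'$ have the same code as $p$. By (5), (3) and (4),

$$|a(p')-a(p)|\le a(\bar p)\sum_{i\le e}\frac{d\kappa\,y_i(p)}{y_i(\bar p)}\le2d(d+1)\kappa\,a(p)=\frac{a(p)}2.$$

Thus $a(p')>0$, and so $a\in\phi_{k'}$. ∎

## B Proofs of Lemmas 1 and 3

*Proof of Lemma 1.* We use the following case of the shallow cutting lemma (Matoušek, 1992). Given $L$ hyperplanes in general position in $\mathbb R^d$, the points with at most $K$ hyperplanes above them can be covered by $\lesssim(L/K)^{\lfloor d/2\rfloor}$ possibly unbounded simplices, each with interior crossed by at most $K$ hyperplanes.

A small perturbation of $\mathcal L$ keeps every linear ranking linear, so we may assume general position. Consider directions $(u,1)$, the case $(u,-1)$ being symmetric. Represent each item $a$ by the graph of $u\mapsto\langle a,(u,1)\rangle$.

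For a linear ranking $A$, there is an open set of points that have exactly the items of $A$ above them. One such point lies in the interior of a simplex. At most $K$ hyperplanes pass above this whole interior, and at most $K$ cross it. Together they form a shortlist that contains $A[K]$ and depends only on the simplex. ∎

*Proof of Lemma 3.* For nonnegative vectors $\hat\ell_t$ and any $u\in\mathcal X$, mirror descent with potential $\Psi$ satisfies the pathwise inequality

$$\sum_t\langle x_t-u,\hat\ell_t\rangle\le\frac{\Psi(u)-\Psi(x_1)}\eta+\eta\sum_{t,e}x_{te}^{3/2}\hat\ell_{te}^2.$$

This is proved by Audibert et al. (2014), in the proof of their Theorem 2 together with their Lemma 2.

For $x\in\mathcal X$ we have $\sum_e\sqrt{x_e}\le\sqrt{m|E|}$. Conditionally on the past, $\mathbb E\hat\ell_{te}^2\le1/x_{te}$. So the right side has expectation at most $(2/\eta+\eta T)\sqrt{m|E|}=\sqrt{8m|E|T}$.

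On the left, $\langle x_t,\hat\ell_t\rangle=m-\sum_iY_{ti}$. Let $u$ be the indicator vector of $P^*$, and let $e$ be its $i$th label. Conditionally on the past,

$$\mathbb E\hat\ell_{te}=\mathbb E[\,1-Y_{ti}\mid e\text{ is drawn}\,]\le1-\mu_i.$$

Hence $\mathbb E\sum_{t,i}Y_{ti}\ge T\sum_i\mu_i-\sqrt{8m|E|T}$. Multiply by $j$. ∎

## C Proof of Lemma 5

**Tubes.** Call a set $S$ *late* if $k_0<|S|<K$, and in that case put $q(S)=\lceil(|S|-k_0)/j\rceil\in[r]$. The *tube* $\mathcal T_i$ consists of the late sets $S$ with $S\subseteq A^i[k_0+q(S)j]$. It contains all $rj$ late prefixes of $A^i$. A ranking *probes* a tube if one of its prefixes lies in the tube.

In case (a), a set $S\in\mathcal T_i$ misses fewer than $j$ items of $A^i[k_0]$. For each $i'\ne i$ it therefore contains an item outside $A^{i'}[K]$, so neither $S$ nor any superset of it lies in $\mathcal T_{i'}$. The tubes are disjoint, and a ranking probes at most one.

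In case (b), $\mathcal T_i$ is exactly the set of late prefixes of $A^i$. The tubes are disjoint, and consecutive prefixes of a ranking cannot lie in different tubes. So a ranking that probes $\nu$ tubes has at least $\nu-1$ late prefixes outside all tubes.

**Environments.** Put $\beta=0$ in case (a) and $\beta=1$ in case (b). Environment $i$ has attractiveness $\alpha_i$ and $\chi_i(S)=1$ for $|S|\le k_0$. For late $S$,

$$\chi_i(S)=b(S)+\frac14+\frac\Delta2\mathbf 1\{S\in\mathcal T_i\},\qquad b(S)=\frac{2(r-q(S))+\beta\,\mathbf 1\{S\text{ is in a tube}\}}{4r}.$$

Adding an item to $S$ without changing $q(S)$ cannot move it into a tube. When $q(S)$ increases, $\chi_i$ loses $1/(2r)$ and gains at most $1/(4r)+\Delta/2<1/(2r)$. So Assumptions 1 and 2 hold. Assumption 3′ holds because every late prefix of $A^i$ lies in $\mathcal T_i$.

In each round draw independent coins $Z_1,\dots,Z_N\in\{0,1\}$. The coin $Z_i$ has mean $1/2+\Delta$ and the others have mean $1/2$. Given the coins, the clicks are independent. With $S=A_t[k-1]$, position $k$ is clicked with probability

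- $\big(b(S)+Z_{i'}/2\big)\,\alpha_i(A_t(k))$ if $S\in\mathcal T_{i'}$ for some $i'$;
- $\chi_i(S)\,\alpha_i(A_t(k))$ if $S$ is in no tube.

These are valid probabilities because $b\le1/2$, and they give the required means.

**Cost of failure.** By (1) and $\alpha_i\ge1/4$, the regret of a round in environment $i$ is nonnegative. It is at least $rj\Delta/8$ if $\mathcal T_i$ is not probed. In case (b), it is at least $(\nu-1)/(16r)$ if $\nu$ tubes are probed.

Count one probe for each tube probed in each round. Let $H_i$ be the event that there are at most $2T$ probes in total and $\mathcal T_i$ is probed in at least $T/2$ rounds. More than $2T$ probes can occur only in case (b), and they cost at least $T/(16r)\ge r\Delta T/16$. So outside $H_i$ the total regret is at least $rj\Delta T/16$.

**Change of measure.** Let $\mathbb P_i$ be the law of the game in environment $i$. Let $\mathbb P_i'$ be the same law with $\alpha_i$ replaced by the constant $1/2$. Coupling the $KT$ clicks shows that these laws are within $1/4$ in total variation. Let $\mathbb P_0$ be the law with attractiveness $1/2$ and all coins fair.

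Stop the game before any round that would take the number of probes above $2T$. This does not change the probability of $H_i$. Let $n_i$ be the number of probes of $\mathcal T_i$ in the stopped game, so that $\sum_in_i\le2T$. Include the coins of the probed tubes in the observations. Given these coins, the clicks have the same law under $\mathbb P_0$ and $\mathbb P_i'$. Since $\Delta\le1/4$, the chain rule for the stopped game gives

$$\mathrm{KL}(\mathbb P_0,\mathbb P_i')=-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0n_i\le3\Delta^2\,\mathbb E_0n_i.$$

At most four of the events $H_i$ can occur together. By the inequalities of Pinsker and Jensen,

$$\frac1N\sum_i\mathbb P_i(H_i)\le\frac14+\frac4N+\sqrt{\frac{3\Delta^2T}N}\le\frac34.$$

For some $i$, the event $H_i$ therefore fails with probability at least $1/4$. The expected regret in that environment is at least $rj\Delta T/64$. ∎
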